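# Sharp Tolerance Thresholds for an Inexact First-Order Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential linear programming method of Wang, Zhang, Wang and Rong relaxes its penalty parameter tests by a tolerance $\gamma_k\downarrow0$. We determine how fast this tolerance may decrease. Consider bounded, asymptotically feasible runs with sufficiently accurate steps on real analytic problems. Without constraint qualifications, a complementary approximate KKT limit point is guaranteed if and only if $\gamma_k\ne O(1/k)$. Under a local error bound, a KKT limit point is guaranteed if and only if $\gamma_k\neq O(1/\sqrt k)$. The exponents $1$ and $1/2$ are also critical for $C^\infty$ problems, with approximate KKT points in the first statement. The counterexamples are polynomial and solve every subproblem exactly. One of them disproves the approximate KKT theorem originally stated for the method.

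**Keywords:** sequential linear programming, exact penalty functions, steering rules, sequential optimality conditions, error bounds, quantitative Sard theorem

## 1. Introduction

An exact penalty method must choose the weight $\rho$ of the objective relative to the constraint violation. *Steering rules* [2, 3] lower this weight until the step makes enough progress toward linearized feasibility. Burke, Curtis, Wang and Wang [4] moved the steering test inside the subproblem solver and relaxed it by an additive tolerance. Wang, Zhang, Wang and Rong [1] built the first-order method FoNCO on this rule and proved an $O(\epsilon^{-2})$ complexity bound. Their residual multiplies the objective gradient by $\rho$, so it loses its information about optimality as $\rho\to0$.

When steering drives $\rho$ to zero near a feasible point, the usual conclusion is only that the Mangasarian–Fromovitz condition, or a similar one, fails there [3, 4, 5]. Much more is known for augmented Lagrangian methods. Their feasible limit points are approximate KKT (AKKT) points [6], complementary approximate KKT (CAKKT) points on analytic problems [7], and KKT points under a local error bound [9]. Those methods solve a nonlinear subproblem before changing the penalty, whereas steering may change it at every step. The only comparable statement we know for steering is the AKKT claim in [1, Theorem 3.11], which we show to be false.

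In [1] the tolerance $\gamma_k$ is an error to be kept small. The convergence theory requires $\gamma_k\to0$, the complexity theory requires $\gamma_k=O(k^{-1/2})$, and the implementation decreases it geometrically. We ask the opposite question: *how fast may the tolerance decrease before the method stops finding stationary points?*

### 1.1. Contributions

We answer this for all admissible algorithmic parameters and all nonincreasing tolerance sequences. The positive results concern runs satisfying Assumption 3.1, which allows inexact steps.

1. On analytic problems, a CAKKT limit point is guaranteed exactly when $\gamma_k\ne O(1/k)$. Otherwise the method fails on a complementarity problem in three variables, from almost every point of an open set.
2. On analytic problems with a local error bound, a KKT limit point is guaranteed exactly when $\gamma_k\ne O(1/\sqrt k)$. The sequences that fail are precisely those allowed by the complexity analysis of [1].
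3. On $C^\infty$ problems with $\gamma_k\asymp k^{-s}$, an AKKT limit point is guaranteed for $s<1$, and a KKT limit point under the error bound for $s<1/2$. For each $s>1$, the method can converge to a non-AKKT point at which the cone-continuity property [8] holds. This disproves Theorem 3.11 and Corollary 3.13 of [1].

A slowly decreasing tolerance therefore gives a steering method, at one of its limit points, the stationarity guarantees known for augmented Lagrangian methods.

The positive results combine the bound $\rho_k\gtrsim\gamma_k$ of [1] with an estimate of the near-critical values of the penalty function that is uniform in $\rho$. This estimate draws on ideas of Kurdyka [12] and Yomdin [14]. Josz [13] obtained a related $o(1/k)$ rate for the unconstrained gradient method on definable functions. Nonstationary limits on complementarity problems are known for other algorithms [10, 11], and our first example uses a nonlinear complementarity condition without slacks, as in [10].

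### 1.2. Organization

Section 2 recalls the method and the optimality conditions. Section 3 proves the positive results, and Section 4 proves their sharpness. Section 5 concludes. The estimate of near-critical values is proved in the Appendix.

## 2. The inexact first-order framework

Consider
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0\ (i\in\mathcal E),\qquad c_i(x)\le0\ (i\in\mathcal I), \tag{NLP}
$$
with $C^2$ data, $m$ constraints and feasible set $\Omega$. For $i\in\mathcal E$ put $v_i(t)=|t|$ and $\Lambda_i=[-1,1]$. For $i\in\mathcal I$ put $v_i(t)=(t)_+$ and $\Lambda_i=[0,1]$. Let
$$
v(x)=\sum_i v_i(c_i(x)),\qquad \phi(x;\rho)=\rho f(x)+v(x),\qquad \Lambda=\prod_i\Lambda_i .
$$

### 2.1. Subproblems

We write $\|\cdot\|$ for the $\ell_\infty$ norm, so that the subproblems are linear programs. The trust region radius is fixed, as in the analysis of [1], and we normalize it to one by rescaling $x$. The model and its reduction are
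$$
l(d;\rho,x)=\rho\langle\nabla f(x),d\rangle+\sum_i v_i\big(c_i(x)+\langle\nabla c_i(x),d\rangle\big),\qquad \Delta l(d;\rho,x)=v(x)-l(d;\rho,x).
$$
Linear programming duality gives
$$
\Psi(x;\rho):=\max_{\|d\|\le1}\Delta l(d;\rho,x)=\min_{\lambda\in\Lambda}D(\lambda;\rho,x), \tag{1}
$$
where
$$
D(\lambda;\rho,x)=\Big\|\rho\nabla f(x)+\sum_i\lambda_i\nabla c_i(x)\Big\|_1+\sum_i\big[v_i(c_i(x))-\lambda_ic_i(x)\big].
$$
Each bracket is nonnegative. The quantity $D$ is the sum of the stationarity and complementarity residuals of [1].

### 2.2. Penalty parameter update

Fix $0<\beta_v<\beta_\phi<1$, $0<\beta_l\le\beta_\phi(1-\beta_v)$, $\theta_\rho,\theta_\alpha,\beta_\alpha\in(0,1)$ and $\rho_{-1}>0$. A *tolerance sequence* is a nonincreasing sequence $\{\gamma_k\}\subset(0,1)$ tending to zero. We omit the argument $x^k$ when it is clear.

At iteration $k$, the subproblem solver submits estimates $(d,\lambda,\nu)$ satisfying $\|d\|\le1$, $\lambda,\nu\in\Lambda$, $\Delta l(d;\rho)\ge0$ and $D(\nu;0)\le D(\lambda;0)$. With $t_i=c_i(x^k)+\langle\nabla c_i(x^k),d\rangle$, the tests of [1] read
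$$
\Delta l(d;\rho)+\gamma_k\ge\beta_\phi\big(D(\lambda;\rho)+\gamma_k\big), \tag{R$_\phi$}
$$
$$
\sum_{i:\,v_i(t_i)>0}\big(v_i(t_i)-\lambda_it_i\big)\le(1-\beta_v)^2\big(v(x^k)+\gamma_k\big), \tag{R$_c$}
$$
$$
\Delta l(d;0)+\gamma_k\ge\beta_v\big(\min\{v(x^k),D(\nu;0)\}+\gamma_k\big). \tag{R$_v$}
$$

**Algorithm 1** (FoNCO [1], iteration $k$).

1. *(DUST.)* Start with $\rho=\rho_{k-1}$. Whenever an estimate passes (R$_\phi$) and (R$_c$) but fails (R$_v$), replace $\rho$ by $\theta_\rho\rho$. When an estimate passes all three tests, set $(d^k,\tilde\rho_k)=(d,\rho)$.
2. *(PSST.)* If $\Delta l(d^k;\tilde\rho_k)+\gamma_k\ge\beta_l(\Delta l(d^k;0)+\gamma_k)$, set $\rho_k=\tilde\rho_k$. Otherwise set
$$\rho_k=(1-\beta_l)\big(\Delta l(d^k;0)+\gamma_k\big)/\langle\nabla f(x^k),d^k\rangle.$$
3. *(Line search.)* Put $\Delta_k=\Delta l(d^k;\rho_k)$. If $\Delta_k=0$, set $x^{k+1}=x^k$. Otherwise set $x^{k+1}=x^k+\alpha_kd^k$, where $\alpha_k$ is the largest $\alpha\in\{1,\theta_\alpha,\theta_\alpha^2,\dots\}$ with
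$$\phi(x^k;\rho_k)-\phi(x^k+\alpha d^k;\rho_k)\ge\beta_\alpha\alpha\Delta_k.$$

A *run* is an infinite sequence of such iterations. We write $\Psi_k=\Psi(x^k;\tilde\rho_k)$.

### 2.3. Optimality conditions

A point $x^*\in\Omega$ is *AKKT* [6] if there are $y^j\to x^*$ and multipliers $\mu^j$, nonnegative on $\mathcal I$, such that
$$
\nabla f(y^j)+\sum_i\mu_i^j\nabla c_i(y^j)\to0,\qquad \min\{\mu_i^j,-c_i(y^j)\}\to0\quad(i\in\mathcal I).
$$
It is *CAKKT* [7] if, in addition, $\mu_i^jc_i(y^j)\to0$ for every $i$. Every local minimizer is CAKKT.

The *error bound* holds at $x^*$ if, for some $\kappa_0>0$, $\operatorname{dist}_2(x,\Omega)\le\kappa_0v(x)$ near $x^*$.

Let $\mathcal C(x)$ be the cone generated by $\pm\nabla c_i(x)$ for $i\in\mathcal E$ and by $\nabla c_i(x)$ for the inequalities active at $x^*$. The *cone-continuity property* (CCP) holds at $x^*$ if $\limsup_{x\to x^*}\mathcal C(x)\subset\mathcal C(x^*)$. Under CCP, AKKT implies KKT [8].

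## 3. Convergence analysis

**Assumption 3.1.** The sequence $\{x^k\}$ is bounded, $v(x^k)\to0$, and
$$
\Delta l(d^k;\tilde\rho_k)\ge\beta_\phi\Psi_k-o(\gamma_k^2). \tag{2}
$$

Condition (2) holds for exact subproblem solutions. An inexact solver can enforce it by submitting only estimates that pass (R$_\phi$) with $\gamma_k^3$ in place of $\gamma_k$.

Some accuracy condition is needed, whatever the tolerance sequence. Let $\beta_\phi\le1/2$, and minimize $-x_1$ subject to $x_2\le0$, $-x_2\le0$, $x_1\le2$, starting at the origin with $\lambda=\nu=(1,1,0)$. While $\rho>\gamma_k$, the estimate $d=(1,\gamma_k)$ makes DUST reduce $\rho$. Once $\rho\le\gamma_k$, the estimate $d=0$ passes all three tests. This run never moves.

### 3.1. Penalty parameter bound and descent

For a bounded run, let $K$ be a closed box containing every $x^k+d$ with $\|d\|\le1$. Choose $G,L>0$ so that $\|\nabla f\|_1\le G$ on $K$ and
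$$
|\phi(x;\rho)-\phi(x+d;\rho)-\Delta l(d;\rho,x)|\le L\|d\|_2^2 \tag{3}
$$
whenever $x,x+d\in K$ and $\rho\in[0,\rho_{-1}]$. Put $\underline f=\min_Kf$ and
$$\varphi_k=\rho_k(f(x^k)-\underline f)+v(x^k)\ge0.$$

The next lemma is essentially [1, Theorem 3.4 and Lemma 3.7].

**Lemma 3.2.** *For every bounded run there are $\kappa_1,\kappa_2>0$ such that*
$$
\rho_{k-1}\ge\tilde\rho_k\ge\rho_k\ge\kappa_1\gamma_k,\qquad \Delta_k\ge\Delta l(d^k;\tilde\rho_k),\qquad \varphi_{k+1}\le\varphi_k-\kappa_2\Delta_k^2 .
$$
*In particular, $\Delta_k\to0$.*

*Proof.* Replacing $\rho$ by zero changes each of $\Delta l$ and $D$ by at most $\rho G$. Hence (R$_\phi$) gives
$$
\Delta l(d;0)+\gamma_k\ge\beta_\phi(D(\nu;0)+\gamma_k)-2\rho G.
$$
So DUST reduces $\rho$ only if $2\rho G>(\beta_\phi-\beta_v)\gamma_k$.

PSST changes $\rho$ only if
$$
\tilde\rho_k\langle\nabla f(x^k),d^k\rangle>(1-\beta_l)(\Delta l(d^k;0)+\gamma_k).
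$$
By (R$_v$), the right side is at least $(1-\beta_l)\beta_v\gamma_k$. In that case $\tilde\rho_k>\rho_k\ge(1-\beta_l)\beta_v\gamma_k/G$, and the change increases $\Delta l$. Since $\gamma_k$ is nonincreasing, the first two claims follow by induction.

By (3) and concavity of $\Delta l$, step size $\alpha$ reduces $\phi(\cdot;\rho_k)$ by at least $\alpha\Delta_k-Ln\alpha^2$. Thus
$$\alpha_k\ge\min\{1,\theta_\alpha(1-\beta_\alpha)\Delta_k/(Ln)\}.$$
The third claim follows because $\Delta_k$ is bounded and $\rho_{k+1}\le\rho_k$. ∎

### 3.2. Counting iterations

Lemma 3.2 allows $O(t^{-2})$ iterations with $\Delta_k\ge t$. We improve this by showing that nearly stationary points can take only few values of $\phi$.

**Definition 3.3.** Problem (NLP) has *Sard exponent* $\eta\ge0$ if, for every closed box $K$ and $\bar\rho>0$, there is $N_0$ such that for all $\rho\in[0,\bar\rho]$ and $t>0$ the set
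$$
S(\rho,t)=\{\phi(x;\rho):x\in K,\ \Psi(x;\rho)\le t\}
$$
is covered by at most $N_0(1+t^{-\eta})$ intervals of length $t$.

**Lemma 3.4.** *One may take $\eta=1$ for $C^2$ data, any $\eta>0$ for $C^\infty$ data, and $\eta=0$ for real analytic data.*

The proof is in the Appendix. For the rest of this section, $\eta$ is a Sard exponent of the problem.

**Lemma 3.5.** *Fix a bounded run and $A>0$. There is $C$ such that, for all $\rho\in[0,\rho_{-1}]$ and $t>0$, at most $Ct^{-1-\eta}$ indices $k$ satisfy*
$$
\Delta_k\ge t,\qquad \Psi(x^k;\rho)\le A\Delta_k,\qquad |\rho_k-\rho|\le A\Delta_k .
$$

*Proof.* Consider such indices with $\tau\le\Delta_k<2\tau$, where $\tau\le\sup_k\Delta_k<\infty$. The numbers
$$
\varphi_k+\rho\underline f=\phi(x^k;\rho)+(\rho_k-\rho)(f(x^k)-\underline f)
$$
lie within $O(\tau)$ of $S(\rho,2A\tau)$. They therefore lie in $O(\tau^{-\eta})$ intervals of length $O(\tau)$, with constants independent of $\rho$. By Lemma 3.2 they are at least $\kappa_2\tau^2$ apart, so there are $O(\tau^{-1-\eta})$ of them. Sum over $\tau=t,2t,4t,\dots$. ∎

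### 3.3. Convergence without constraint qualifications

For analytic constraints, a short step can always halve the linearized violation near a feasible point.

**Lemma 3.6.** *Let the data be analytic, $x^*\in\Omega$ and $\epsilon\in(0,1)$. For every $x$ near $x^*$ there is $d$ with $\|d\|\le\epsilon$ and $l(d;0,x)\le v(x)/2$.*

*Proof.* The points at which the claim fails form a subanalytic set on which $v>0$. Suppose they accumulate at $x^*$. The curve selection lemma gives an analytic curve $x(s)$, with $x(0)=x^*$, that lies in this set for small $s>0$.

Let $p\ge1$ be the order of $v(x(s))$ at $s=0^+$, and take $d=-sx'(s)/p$, which tends to zero. If $c_i(x(s))\equiv0$, the linearized value of $c_i$ is zero. Otherwise write $c_i(x(s))=a_is^{p_i}+O(s^{p_i+1})$ with $a_i\ne0$. The linearized value is then
$$
a_i(1-p_i/p)s^{p_i}+O(s^{p_i+1}).
$$
For $p_i\ge p$ this is $O(s^{p+1})$. For $p_i<p$, the definition of $p$ forces $i\in\mathcal I$ and $a_i<0$, so the value is negative. Hence $l(d;0,x(s))=o(v(x(s)))$, a contradiction. ∎

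**Theorem 3.7.** *Suppose Assumption 3.1 holds and $\sup_kk\gamma_k^{1+\eta}=\infty$. Then $\liminf_k\Psi_k/\tilde\rho_k=0$, and some limit point of the run is AKKT. If the data are analytic, this point is CAKKT.*

*Proof.* Suppose that $\Psi_k\ge\epsilon\tilde\rho_k$ for some $\epsilon>0$ and all large $k$. By (2) and Lemma 3.2, there is $k_0$ such that
$$
\Delta_k\ge\tfrac12\beta_\phi\Psi_k\ge\tfrac12\beta_\phi\epsilon\tilde\rho_k\ge\tfrac12\beta_\phi\epsilon\kappa_1\gamma_k\qquad(k\ge k_0).
$$
Thus both $\rho_k$ and $\Psi(x^k;0)\le\Psi_k+G\tilde\rho_k$ are $O(\Delta_k)$. Apply Lemma 3.5 with $\rho=0$ and $t=\beta_\phi\epsilon\kappa_1\gamma_T/2$ to the indices $k_0\le k\le T$. It gives $T-k_0=O(\gamma_T^{-1-\eta})$, contrary to the hypothesis.

Now pass to a subsequence with $\Psi_k/\tilde\rho_k\to0$ and $x^k\to x^*\in\Omega$. Let $\lambda^k$ attain the minimum in (1), and set $\mu^k=\lambda^k/\tilde\rho_k$. Then
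$$\nabla f(x^k)+\sum_i\mu_i^k\nabla c_i(x^k)\to0,$$
and $\mu_i^k\to0$ for the inequalities inactive at $x^*$. This is AKKT. Also,
$$
|\mu_i^kc_i(x^k)|\le(\Psi_k+v(x^k))/\tilde\rho_k.
$$
For analytic data and any $\epsilon\in(0,1)$, Lemma 3.6 gives $\Psi_k\ge v(x^k)/2-\epsilon G\tilde\rho_k$ for large $k$ in the subsequence. Hence $v(x^k)/\tilde\rho_k\to0$, which proves CAKKT. ∎

### 3.4. Convergence under an error bound

Under an error bound, the residual needed to certify a KKT point is of order $\rho^2$.

**Lemma 3.8.** *Suppose that, along a subsequence of a bounded run, $\tilde\rho_k\to0$ and $x^k\to x^*\in\Omega$, and that the error bound holds at $x^*$. Along this subsequence:*

*(i) $\Psi_k\ge(1-o(1))\,v(x^k)$;*

*(ii) if $\Psi_k=o(\tilde\rho_k^2)$, then $x^*$ is a KKT point.*

*Proof.* Write $\rho=\tilde\rho_k$ and $v=v(x^k)$. Let $\bar x^k$ be a point of $\Omega$ nearest to $x^k$, so that $\|\bar x^k-x^k\|_2\le\kappa_0v$. Applying (3) to $d=\bar x^k-x^k$ gives
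$$\Psi_k\ge v-\rho G\kappa_0v-L\kappa_0^2v^2,$$
which proves (i).

For (ii), let $y^k$ minimize
$$g_k(y)=f(y)+2L\|y-x^k\|_2^2/\rho$$
over $\{y\in\Omega:\|y-x^k\|\le1\}$. For large $k$,
$$
\rho g_k(y^k)\le\rho g_k(\bar x^k)\le\rho f(x^k)+\rho G\kappa_0v+2L\kappa_0^2v^2\le\phi(x^k;\rho).
$$
Together with (3), this yields
$$
2L\|y^k-x^k\|_2^2\le\phi(x^k;\rho)-\phi(y^k;\rho)\le\Psi_k+L\|y^k-x^k\|_2^2 .
$$
Therefore $\|y^k-x^k\|_2=o(\rho)$. It follows that $y^k\to x^*$, that $\nabla g_k(y^k)\to\nabla f(x^*)$, and that $y^k$ is eventually a local minimizer of $g_k$ on $\Omega$.

Near $y^k$, the function $g_k$ has Lipschitz constant $G+1$. By exact penalization [18, Proposition 2.4.3], $y^k$ locally minimizes $g_k+(G+1)\operatorname{dist}_2(\cdot,\Omega)$, and hence also $g_k+(G+1)\kappa_0v(\cdot)$. So there is $\lambda^k\in\Lambda$ with
$$
\nabla g_k(y^k)+(G+1)\kappa_0\sum_i\lambda_i^k\nabla c_i(y^k)=0,\qquad\lambda_i^kc_i(y^k)=0 .
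$$
Since $\Lambda$ is compact, the KKT conditions follow in the limit. ∎

**Theorem 3.9.** *Suppose Assumption 3.1 holds, $\sup_kk\gamma_k^{2+2\eta}=\infty$, and the error bound holds at every limit point of the run. Then some limit point is a KKT point.*

*Proof.* By (2) and Lemma 3.2, $\Psi_k\to0$. If $\rho_k\to\rho_*>0$, every limit point $x^*$ has $\Psi(x^*;\rho_*)=0$ and is a KKT point by (1).

Suppose instead that $\rho_k\to0$ and that no limit point is KKT. Since $\beta_l<\beta_\phi$, Lemma 3.8 and compactness give $\epsilon>0$ and $k_0$ such that
$$
\Psi_k\ge\epsilon\tilde\rho_k^2,\qquad\beta_\phi\Psi_k\ge\beta_lv(x^k)\qquad(k\ge k_0).
$$
For these $k$, test (R$_\phi$) implies
$$
\Delta l(d^k;\tilde\rho_k)+\gamma_k\ge\beta_\phi(\Psi_k+\gamma_k)\ge\beta_l(v(x^k)+\gamma_k)\ge\beta_l(\Delta l(d^k;0)+\gamma_k).
$$
Thus PSST is inactive, and $\rho_k=\tilde\rho_k\in\{\rho_{k_0}\theta_\rho^j:j\ge0\}$. After increasing $k_0$, condition (2) and Lemma 3.2 also give
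$$\Delta_k\ge\tfrac12\beta_\phi\Psi_k\ge\tfrac12\beta_\phi\epsilon\rho_k^2.$$

By Lemma 3.5, each value $\rho$ is used at $O(\rho^{-2-2\eta})$ indices $k\ge k_0$, with a constant independent of $\rho$. Summing the geometric series gives
$$
T-k_0=O(\rho_T^{-2-2\eta})=O(\gamma_T^{-2-2\eta}),
$$
contrary to the hypothesis. ∎

## 4. Sharpness of the thresholds

Call a run *exact* if, for each trial value of $\rho$, the solver submits the optimal step of least Euclidean norm, with optimal multipliers $\lambda=\nu$. Then (2), (R$_\phi$) and (R$_c$) hold automatically.

In all our examples the linearized constraints can be satisfied inside the trust region. Hence $D(\nu;0)\ge\Psi(x^k;0)=v(x^k)$, and (R$_v$) becomes
$$
l(d;0)\le(1-\beta_v)(v(x^k)+\gamma_k). \tag{4}
$$
All accepted steps will have $\langle\nabla f(x^k),d^k\rangle\le0$, so PSST never changes $\rho$.

Multiplying the constraints by $M>0$ and the objective by $M'>0$ has the same effect on the iterates as replacing $(\rho_{-1},\gamma_k)$ by $(\rho_{-1}M'/M,\gamma_k/M)$. By *rescaling* a problem in this way, we may choose $\rho_{-1}$ freely and multiply the tolerance sequence by any positive constant.

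### 4.1. A complementarity problem

In the variables $(u,y,w)$, put $h=u^2-y$ and consider
$$
\min\ u^2-w\quad\text{s.t.}\quad h\ge0,\quad 0\le w\le2,\quad wh\le0. \tag{P1}
$$

**Theorem 4.1.** *Let $\gamma_k=O(1/k)$. After rescaling (P1), for almost every starting point with*
$$
|u_0|<\tfrac14,\qquad\tfrac1{32}<h_0<\tfrac1{16},\qquad\tfrac14<w_0<\tfrac12,
$$
*the exact run converges to $(0,0,w_0)$. This point is feasible and is not CAKKT.*

*Proof.* Rescale so that $\gamma_k\le1/(64(k+1))$, and take $u_0$ outside the countable ring $\mathbb Z[\theta_\alpha]$. We prove by induction that
$$
w_k=w_0,\qquad u_k\notin\mathbb Z[\theta_\alpha],\qquad|u_k|\le\tfrac14,\qquad\frac1{k+32}\le h_k\le\frac5{64}. \tag{5}
$$

At such a point, with $t=h+2ud_u-d_y$, the model is
$$
l(d;\rho)=\rho(2ud_u-d_w)+(-t)_++(wt+hd_w)_++(-w-d_w)_+ .
$$
For every $|d_u|\le1$, the value $t=0$ is attainable with $|d_y|\le1$. A step with $d_w<0$ is worse than the corresponding step with $d_w=t=0$. For $d_w\ge0$, the last three terms sum to at least $hd_w$, with equality only at $t=0$, because $0<w<1$.

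The submitted step therefore has $d_u=-\operatorname{sign}u$ and $t=0$. It has $d_w=1$ if $\rho>h$, and $d_w=0$ if $\rho\le h$. In the first case $l(d;0)=h\ge wh+\gamma_k$, so (4) fails. In the second case $l(d;0)=0$. Thus DUST ends with $\rho_k\le h_k$ and $d_w=0$.

Along this step, $\Delta_k=2\rho_k|u_k|+w_0h_k$, and the actual reduction is $\alpha\Delta_k-(\rho_k+w_0)\alpha^2$. Hence $\alpha_k\le\Delta_k/w_0\le3h_k<1/4$, and
$$
|u_{k+1}|=\big||u_k|-\alpha_k\big|,\qquad h_{k+1}=(1-\alpha_k)h_k+\alpha_k^2\ge h_k-\tfrac14h_k^2. \tag{6}
$$
This gives the conditions on $u_{k+1}$, as well as $1/h_{k+1}\le1/h_k+1$. Since the line search decreases $\phi$ and $\rho_k$ is nonincreasing,
$$w_0h_{k+1}\le\rho_0u_0^2+w_0h_0\le\tfrac54w_0h_0.$$
This completes the induction.

By Lemma 3.2, $\Delta_k\to0$, so $h_k\to0$ and $\alpha_k\to0$. Since $h_{k+1}\ge(1-\alpha_k)h_k$, we have $\sum_k\alpha_k=\infty$. By (6), $|u_k|\le\alpha_k$ infinitely often, and always $|u_{k+1}|\le\max\{|u_k|,\alpha_k\}$. Thus $u_k\to0$ and $y_k\to0$.

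Finally, the $w$-component of the Lagrangian gradient is $-1-\mu_1+\mu_2+\mu_3h$, where the multipliers belong to $w\ge0$, $w\le2$ and $wh\le0$. Since $0<w_0<2$, CAKKT would force $\mu_1$, $\mu_2$ and $\mu_3h$ to zero. The component would then tend to $-1$, so CAKKT fails. ∎

### 4.2. Failure under an error bound and under CCP

For an integer $N\ge1$, consider
$$
\min\ u^2+\xi\quad\text{s.t.}\quad u^2\le y,\quad\xi\ge-2,\quad-\xi^2\le0, \tag{P2}
$$
$$
\min\ u^2+\xi-w\quad\text{s.t.}\quad u^2\le y,\quad\xi\ge-2,\quad w\le\xi z,\quad w(w^2+\xi^4)^N\le0. \tag{P3}
$$
In each problem the last constraint will force $\rho$ down, while the oscillation of $u$ will keep the step sizes small.

**Lemma 4.2.** *Problem (P2) satisfies the error bound at every feasible point, and its origin is not KKT. Problem (P3) satisfies CCP at the origin, and its origin is not AKKT.*

*Proof.* In (P2), increasing $y$ and $\xi$ as needed shows that $\operatorname{dist}_2(x,\Omega)\le v(x)$. In both problems $\partial_\xi f=1$, while the active constraint gradients at the origin have no $\xi$-component. So the origin is not KKT.

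In (P3), the cone $\mathcal C(0)$ is generated by the coordinate vectors $-e_y$ and $e_w$. The last constraint function $c$ satisfies $|\partial_\xi c|\le2N|\xi|\,\partial_wc$. Near the origin, the three active gradients are therefore nonnegative multiples of vectors tending to $-e_y$, $e_w$ and $e_w$. A bounded nonnegative combination of these vectors has bounded coefficients, so its limit points lie in $\mathcal C(0)$. Hence CCP holds, and AKKT must fail. ∎

We solve the subproblems at points where $0<|u|<1$, $0<\xi<1$ and all other variables vanish, with $0<\rho\le1$. Here $v=u^2$. The subproblem separates, and its $(u,y)$-part has least-norm solution $d_u=-\operatorname{sign}u$, $d_y=0$. The remaining parts are
$$
\rho d_\xi+(-\xi^2-2\xi d_\xi)_+\quad\text{and}\quad\rho(d_\xi-d_w)+(d_w-\xi d_z)_++\xi^{4N}(d_w)_+ ,
$$
respectively. Their least-norm solutions change at a value $\rho=r(\xi)$. The following table lists these solutions and defines a quantity $b$ and three exponents.

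| | (P2) | (P3) |
|---|---|---|
| $r(\xi)$ | $2\xi$ | $\xi^{4N}$ |
| step if $\rho\le r(\xi)$ | $d_\xi=-\xi/2$ | $(d_\xi,d_w,d_z)=(-1,0,0)$ |
| $b:=-\rho d_\xi$ for that step | $\rho\xi/2$ | $\rho$ |
| step if $\rho>r(\xi)$ | $d_\xi=-1$ | $(d_\xi,d_w,d_z)=(-1,\xi,1)$ |
| $(p,q,e)$ | $(2,2,1)$ | $(4N,\,4N-1,\,4N+1)$ |

If $\rho>r(\xi)$, then $l(d;0)\ge\xi^e$. If $\rho\le r(\xi)$, then $l(d;0)=0$ and $b\le\xi^p$.

In the latter case, write $a=|u|$, $\theta=\theta_\alpha$ and $\kappa=\theta(1-\beta_\alpha)/(1-\theta)$. The model reduction is $a^2+2\rho a+b$, and the actual reduction is $(1+\rho)(2a\alpha-\alpha^2)+\alpha b$. The line search condition is therefore
$$
(1+\rho)(\alpha-2a)\le\frac{1-\theta}{\theta}\,\kappa b-\beta_\alpha a(a+2\rho). \tag{7}
$$

**Lemma 4.3.** *Let $a=\theta^j/(1+\theta)$ with an integer $j\ge2$. Suppose that $a+2\rho+\rho/\theta\le1-\theta$ and $a>\theta\kappa b/(1+\theta)$. Then the next value $a_+$ of $|u|$ is $\theta a$ or $a/\theta$, the step size is $a+a_+$, and*
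$$
\frac{\theta\kappa b}{1+\theta}<a_+\le\max\{\theta a,\ \kappa b/\theta\}.
$$

*Proof.* For $\alpha=\theta^j,\theta^{j-1},\theta^{j-2}$, the values of $\alpha-2a$ are
$$
-(1-\theta)a,\qquad\frac{1-\theta}{\theta}\,a,\qquad\frac{(1-\theta)(1+2\theta)}{\theta^2}\,a .
$$
By the first hypothesis, $\theta^j$ satisfies (7). By the second, $\theta^{j-2}$ and all larger step sizes violate it. The step size $\theta^{j-1}$ satisfies (7) if $\kappa b\ge(1+\theta)a$, again by the first hypothesis, and only if $\kappa b\ge a$.

So either $\alpha=\theta^{j-1}$ and $a<a_+=a/\theta\le\kappa b/\theta$, or $\alpha=\theta^j$, $a_+=\theta a$ and $\kappa b<(1+\theta)a$. The conclusions hold in both cases. ∎

**Theorem 4.4.** *After rescaling, an exact run converges to the origin, with $\rho_k\to0$, in each of the following cases:*

*(i) problem (P2), if $\gamma_k=O(k^{-1/2})$;*

*(ii) problem (P3) with $(4N+1)/(4N-1)\le s$, if $\gamma_k=O(k^{-s})$ and $s>1$.*

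*Proof.* In both cases $\gamma_k=O(k^{-e/q})$. Put $C=2\kappa/\theta^2$. Choose $\xi_0>0$ small, depending only on $\theta$, $\beta_\alpha$ and $N$. Choose $u_0=\theta^j/(1+\theta)$ in $[\kappa\xi_0^p,\kappa\xi_0^p/\theta)$, and set the other variables to zero. Rescale so that
$$
\rho_{-1}=r(\xi_0),\qquad\gamma_k\le\tfrac12(\xi_0^{-q}+2qCk)^{-e/q}\quad(k\ge0).
$$
Put $b_{-1}=\xi_0^p$. We prove by induction that the other variables remain zero, that $(1+\theta)a_k$ is a power of $\theta$, and that
$$
0<\xi_k\le\xi_0,\qquad\xi_k^{-q}\le\xi_0^{-q}+2qCk,\qquad\frac{\theta\kappa b_{k-1}}{1+\theta}<a_k\le\frac{\kappa\xi_k^p}{\theta^2}. \tag{8}
$$

These statements hold for $k=0$. Assume them for $k$. Then $\gamma_k\le\xi_k^e/2$. Also $v(x^k)=a_k^2\le\xi_k^e/2$, since $2p>e$ and $\xi_0$ is small. Thus (4) fails exactly for the trial values $\rho>r(\xi_k)$. As $r(\xi_k)$ is nonincreasing, DUST ends with
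$$
\theta_\rho r(\xi_k)\le\rho_k\le r(\xi_k),\qquad\text{so that}\qquad\theta_\rho\xi_k^p\le b_k\le\xi_k^p. \tag{9}
$$

Moreover $b_k\le b_{k-1}$, so Lemma 4.3 applies when $\xi_0$ is small. It gives the required lower bound on $a_{k+1}$, together with $a_{k+1}\le\kappa\xi_k^p/\theta$ and $\alpha_k\le C\xi_k^p$. In both problems it follows that
$$
\xi_k>\xi_{k+1}\ge\xi_k(1-C\xi_k^q).
$$
For small $\xi_0$ this implies $\xi_{k+1}>0$, $\xi_{k+1}^p\ge\theta\xi_k^p$ and $\xi_{k+1}^{-q}\le\xi_k^{-q}+2qC$. Hence (8) holds for $k+1$.

The run is bounded, so $\Delta_k\to0$. Since $\Delta_k\ge b_k$, relations (8) and (9) show that $\xi_k$, $u_k$ and $\rho_k$ tend to zero. ∎

### 4.3. The thresholds

Lemmas 3.4 and 4.2 and Theorems 3.7, 3.9, 4.1 and 4.4 combine to give the main result.

**Corollary 4.5.** *Fix the parameters of Algorithm 1 and a tolerance sequence, and consider the runs satisfying Assumption 3.1.*

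*(i) Every such run on an analytic problem has a CAKKT limit point if and only if $\gamma_k\ne O(1/k)$.*

*(ii) Every such run on an analytic problem with the error bound at all feasible points has a KKT limit point if and only if $\gamma_k\ne O(1/\sqrt k)$.*

*(iii) Let $\gamma_k\asymp k^{-s}$. On $C^\infty$ problems, an AKKT limit point is guaranteed if $s<1$ and is not guaranteed if $s>1$. Under the error bound, a KKT limit point is guaranteed if and only if $s<1/2$.*

We note several consequences.

- The counterexample runs converge. The equivalences therefore remain true for the property "every convergent run has a CAKKT (respectively, KKT) limit".
- Theorem 4.4(ii) contradicts Theorem 3.11 and Corollary 3.13 of [1], including for the geometric tolerance used in its experiments. The proof in [1] asserts that subproblems near the limit have a solution interior to the trust region. In (P3), every solution has $d_\xi=-1$. The run also meets the extra condition in [1, Assumption 3.1] that dual estimates be no worse than the first, since $D(\lambda;0)=u^2+\rho+(\rho-r(\xi))_+\xi$ decreases when $\rho$ is reduced.
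- A tolerance sequence of order $k^{-1/2}\log k$ satisfies both (i) and (ii). It also gives an AKKT limit point for $C^2$ data, by Theorem 3.7 with $\eta=1$. If (R$_\phi$) is enforced with $\gamma_k^3$, then $\beta_\phi\Psi_k\le\Delta_k+\gamma_k^3$, so $\sum_k\Psi_k^2<\infty$. The $O(\epsilon^{-2})$ bound for the penalty residual is thus retained.

## 5. Conclusion

The tolerance in FoNCO both permits inexact steps and bounds the objective weight from below. The first role calls for a small tolerance, while the second requires it to decrease slowly. Once the two roles are separated, the decay rates $1/k$ and $1/\sqrt k$ mark exactly where stationarity guarantees are lost on analytic problems.

Our positive results provide one stationary limit point. We have not shown that all limit points of a nonconvergent run are stationary. Also, the runs in Theorem 4.4 use specially chosen starting points, whereas Theorem 4.1 holds on a set of positive measure. Whether the threshold $1/\sqrt k$ changes for generic starting points remains open.

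## Appendix. Proof of Lemma 3.4

The sets $S(\rho,t)$ lie in one bounded interval. This proves the $C^2$ case and lets us assume $t\le1$ in the other two.

**Analytic data.** We work with globally subanalytic sets and functions, which we call definable. We use definable choice, uniform finiteness and the $C^1$ monotonicity theorem [15]. We also use the following preparation theorem [16, 17].

> Given finitely many definable functions $g_i(\pi,s)$ with $s\in\mathbb R$, their domain is covered by finitely many definable sets, on each of which
> $$g_i(\pi,s)=a_i(\pi)\,|s-\vartheta(\pi)|^{r_i}\,U_i(\pi,s).$$
> Here $s\ne\vartheta(\pi)$, the $r_i$ are rational constants, and $1/2<U_i<3/2$.

The restrictions of $\phi$ and $\Psi$ to $K\times[0,\bar\rho]$ are definable. For $s\in S(\rho,t)$ choose $x(s)\in K$, definably in $(\rho,t,s)$, such that
$$\phi(x(s);\rho)=s,\qquad\Psi(x(s);\rho)\le t.$$
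Put $g_i(s)=c_i(x(s))$ and apply the preparation theorem with $\pi=(\rho,t)$. Each $S(\rho,t)$ is then a union of a uniformly bounded number of points and open intervals $J$ with the following properties:

- $x(\cdot)$ is $C^1$ on $J$ and has monotone coordinates;
- each $g_i$ is monotone on $J$ and has the prepared form, with $\vartheta\notin J$ and exponents from a fixed finite set.

In particular, each $g_i$ is either identically zero or nowhere zero on $J$. It suffices to prove $|J|=O(t)$ uniformly.

Define
$$
W(s)=\|x'(s)\|+\sum_{i:\,g_i\not\equiv0}\Big|\frac{g_i'(s)}{g_i(s)}\Big| .
$$
Since $\phi(x(s);\rho)=s$ and $\phi$ is Lipschitz on $K$, we have $x'(s)\ne0$, so $W(s)>0$. The step $d=-x'(s)/W(s)$ lies in the trust region. Its linearized constraint values $g_i-g_i'/W$ are zero or have the sign of $g_i$. Consequently,
$$
t\ge\Delta l(d;\rho,x(s))=\frac1{W(s)}\,\frac{d}{ds}\phi(x(s);\rho)=\frac1{W(s)}. \tag{10}
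$$

Let $J'$ be the middle third of $J$. On $J'$ the quantity $|s-\vartheta|$ varies by a factor of at most two. Monotonicity gives
$$
\int_{J'}|g_i'/g_i|\,ds\le\log(3\cdot2^{|r_i|}),\qquad\int_{J'}\|x'\|\,ds\le n\operatorname{diam}K .
$$
By (10), $|J|/3\le t\int_{J'}W\,ds=O(t)$, with a constant independent of $\rho$, $t$ and $J$.

**$C^\infty$ data.** We use this case of Yomdin's quantitative Sard theorem [14].

> Let $F$ be $C^r$, with $r\ge2$, on a closed ball $B\subset\mathbb R^{\bar n}$. For every $\epsilon>0$, the set $\{F(\zeta):\zeta\in B,\ \|\nabla F(\zeta)\|_2\le\epsilon\}$ is covered by $C(1+\epsilon^{-\bar n/r})$ intervals of length $\epsilon$. The constant $C$ depends only on $B$, $r$ and a bound for the $C^r$ norm of $F$.

Fix an integer $r\ge2$. Let $\sigma_i:[0,1]\to\Lambda_i$ be the increasing polynomial bijection whose derivative is proportional to $(\tau(1-\tau))^{r-1}$. Then
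$$
\sigma_i'(\tau)\le C_r\operatorname{dist}(\sigma_i(\tau),\partial\Lambda_i)^{1-1/r}.
$$
Define
$$F_\rho(x,\tau)=\rho f(x)+\sum_i\sigma_i(\tau_i)c_i(x).$$
On a fixed ball containing $K\times[0,1]^m$, the $C^r$ norms of these functions are bounded uniformly for $\rho\in[0,\bar\rho]$.

Suppose $x\in K$ and $\Psi(x;\rho)\le t$. Write a minimizer in (1) as $\lambda_i=\sigma_i(\tau_i)$. The definition of $D$ gives
$$
|\phi(x;\rho)-F_\rho(x,\tau)|\le t,\qquad\|\nabla_xF_\rho(x,\tau)\|_1\le t,\qquad|c_i(x)|\operatorname{dist}(\lambda_i,\partial\Lambda_i)\le t .
$$
It follows that
$$|\partial_{\tau_i}F_\rho(x,\tau)|\le C_r|c_i(x)|^{1/r}t^{1-1/r}.$$
Thus $\|\nabla F_\rho(x,\tau)\|_2\le\epsilon:=C't^{1-1/r}$ for a uniform constant $C'\ge1$.

Yomdin's theorem now covers $S(\rho,t)$ by $O(t^{-(n+m)/r})$ intervals of length $3\epsilon$, and hence by $O(t^{-(n+m+1)/r})$ intervals of length $t$. Taking $r\ge(n+m+1)/\eta$ completes the proof. ∎
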